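\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm I}
\newcommand{\Lp}{\mathrm L}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mD}{\mathbf D}
\newcommand{\mG}{\mathbf G}
\newcommand{\mK}{\mathbf K}
\newcommand{\mL}{\mathbf L_0}
\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mR}{\mathbf R}
\newcommand{\mW}{\mathbf W}
\newcommand{\mfu}{\mathbf u}
\newcommand{\mv}{\mathbf v}
\newcommand{\tv}{\tilde{\mathbf v}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
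\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\begin{frontmatter}

\title{Linearized stability of traveling and modulated waves\\ in neural fields with conduction delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a principle of linearized stability for traveling and modulated traveling waves of neural field equations with a smooth firing rate, integrable connectivity, and possibly unbounded conduction delays of finite mean. The waves are Lipschitz and tend to rest states at infinity. If these states are spectrally stable, and the only non-decaying Floquet modes, generalized ones included, come from translations, then small perturbations in $\Lp^p\cap\Lp^\infty$ converge to a translate of the wave. The rate is $t^{1-r}$ when the delays have a moment of order $r\geq1$. Both this exponent and the threshold $r=1$ are optimal. When the delays have an exponential moment, the same spectral conditions are necessary and sufficient for exponential orbital stability. Without delays and for square integrable kernels, this equivalence also holds in $\Lp^2$. This proves the stability of modulated waves conjectured by Habib and Veltz under the additional, and necessary, assumption that the rest states are stable. An example shows that this assumption must also be added to their theorem on traveling waves.
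\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Waves of activity are observed in many cortical areas, and the finite speed of axonal conduction is thought to be one of their main causes \cite{muller}. Neural field models of these waves thus contain a delay which grows with the distance between neurons. On an unbounded cortex this delay is unbounded, and its distribution inherits the tail of the connectivity kernel.

Habib and Veltz \cite{HV} studied a two populations field on the line, without delays. Their main theorem states that a traveling wave (TW) is exponentially orbitally stable in $\Lp^2$ if its linearization has a one-dimensional kernel and all other eigenvalues lie in a half-plane $\{\Re<w\}$, $w<0$. They conjectured the analogous statement for modulated traveling waves (MTW), which are time periodic in a moving frame. They also pointed out that their analysis does not apply to conduction delays, for which a framework seemed to be missing.

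Here, we treat TWs and MTWs together, with conduction delays and for any number of populations. As in \cite{HV}, the firing rate is smooth and the wave is given. It is assumed to tend to rest states at infinity. We show that spectral stability implies nonlinear stability with asymptotic phase as soon as the mean delay is finite, and we find the optimal algebraic rate. When the delays have an exponential moment, we obtain a necessary and sufficient condition for exponential stability. This condition contains two requirements that are absent from the theorem of \cite{HV}: the rest states are stable, and the zero eigenvalue has no Jordan block. We give a wave which meets all the assumptions of that theorem and is unstable.

Without delays, the stability of TWs has a long history. The monotone fronts of Ermentrout and McLeod \cite{EM} are stable in the supremum norm \cite{chen}, and their $\Lp^2$ theory is developed in \cite{LS}. The closest general result is due to Sandstede \cite{san07}, who proved that spectral stability of TWs in neuronal network models implies nonlinear stability; see also \cite{zhang}. For reaction-diffusion systems, the spectra of MTWs and the dynamics near relative periodic orbits are described in \cite{SS,SSW}. In the absence of delays, the sufficiency part of our criterion is close in spirit to these works.

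With delays, the spectral stability of TWs has been studied by Evans functions for Heaviside firing rates \cite{CO,dyson}. In \cite{dyson}, the passage to nonlinear stability is made only for infinite conduction speed. Monostable delayed fronts are constructed in \cite{FF}, and equilibria on bounded domains are treated in \cite{vG}. We are not aware of an earlier principle of linearized stability for waves with unbounded conduction delays. When the delays have an algebraic tail, convergence need not be exponential, so the proof cannot rest on a spectral gap.

Our approach is to write the equation for the synaptic input as an operator renewal equation. The linear analysis borrows from operator renewal theory \cite{sarig,gouezel}, from the theory of Volterra resolvents with critical roots \cite{JW}, and from the Fredholm theory of asymptotically constant nonlocal operators (compare \cite{FS}). The nonlinear step sums the increments of the phase, which is why one moment is enough. The instability argument adapts that of Henry \cite{henry}.

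Sections~\ref{sec:model} and~\ref{sec:waves} describe the model and its waves, and section~\ref{sec:main} contains the statements. Stability is proved in section~\ref{sec:stab} and the converse in section~\ref{sec:conv}. Section~\ref{sec:ex} is devoted to excitatory fronts, to optimality and to the counterexample. Some remaining questions are listed in section~\ref{sec:disc}.

\section{The neural field model}\label{sec:model}

The activities $\mfu(x,t)\in\R^N$ of $N$ populations on the cortex $\R^d$ obey
\begin{equation}\label{eq:nfe}
\begin{gathered}
\partial_t\mfu=-\mL\mfu+\mL S(\mW\mfu-\theta),\\
(\mW\mfu)_i(x,t):=\sum_{j=1}^N\int_{\R^d}W_{ij}(y)\,u_j\big(x-y,t-\tau_{ij}(y)\big)\,dy .
\end{gathered}
\end{equation}
Here $\mL=\mathrm{diag}(\ell_1,\dots,\ell_N)$ with $\ell:=\min\ell_j>0$, the thresholds are $\theta\in\R^N$, and the firing rate $S$ acts componentwise. The kernels $W_{ij}$ may change sign. The delays $\tau_{ij}:\R^d\to[0,\infty)$ are Borel functions, typically $\tau_0+|y|/c_0$. Their distribution is the measure $\nu$ on $[0,\infty)$ defined by
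\[
\int f\,d\nu:=\sum_{i,j}\int|W_{ij}(y)|\,f(\tau_{ij}(y))\,dy .
\]
We say that $\nu$ has an \emph{exponential moment} if $\int e^{\alpha_0s}\nu(ds)<\infty$ for some $\alpha_0>0$. We then take $\alpha_0<\ell$.

\begin{remark}
The model of \cite{HV} is the case $d=1$, $N=2$, $\tau_{ij}=0$, with populations $e,i$ and kernels $W_{je}=a_{je}K_e$, $W_{ji}=-a_{ji}K_i$. The couplings are nonnegative and $K_e,K_i\in\mathrm W^{1,1}(\R)$ are probability densities.
\end{remark}

\section{Fronts, pulses and modulated waves}\label{sec:waves}

In the frame $\xi=x-ct$, $c\in\R^d$, equation \eqref{eq:nfe} becomes
\begin{equation}\label{eq:frame}
\partial_t\mv=c\cdot\nabla_\xi\mv-\mL\mv+\mL S(\mW\mv-\theta),
\end{equation}
where $\mW$ now evaluates $v_j$ at $(\xi-y+c\tau_{ij}(y),t-\tau_{ij}(y))$.

A \emph{wave} $(\tv,c,T)$ is a bounded, non-constant solution of \eqref{eq:frame} on $\R^d\times\R$ which is $T$-periodic in $t$ and tends to constant \emph{rest states} at spatial infinity, uniformly in $t$. For $d=1$ these are the limits $\mfu_\pm$ as $\xi\to\pm\infty$. For $d\geq2$ there is one limit $\mfu_+=\mfu_-$ as $|\xi|\to\infty$. A TW is a wave independent of $t$, and any $T>0$ may then be fixed. The speed $c=0$ is allowed. The translates $\tv^\sigma:=\tv(\cdot+\sigma)$, $\sigma\in\R^{d+1}$, in space and time are again waves.

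Let $\tilde V:=\mW\tv-\theta$ be the input of the wave and $a:=\mathrm{diag}\,S'(\tilde V)$. By dominated convergence, $\tilde V$ and $a$ also have limits at infinity, uniformly in $t$. Those of $a$ are written $a_\pm$. The linearized equation is
\begin{equation}\label{eq:lin}
\partial_t\mv=c\cdot\nabla_\xi\mv-\mL\mv+\mL a\mW\mv ,
\end{equation}
and the dispersion relations of the rest states are
\[
\Delta_\pm(\omega,\lambda):=\det\big(\lambda+\mL-\mL a_\pm\widehat W(\omega,\lambda)\big),\qquad
\widehat W_{ij}(\omega,\lambda):=\int W_{ij}(y)e^{-\mathrm i\omega\cdot y-\lambda\tau_{ij}(y)}dy .
\]

\section{Notations and main results}\label{sec:main}

\subsection{Notations}

Fix $p\in[1,\infty]$ and let $E:=\Lp^p\cap\Lp^\infty(\R^d)$, with the larger of the two norms. Perturbations are measured in $X:=E$. \emph{If there are no delays and $W_{ij}\in\Lp^{p'}$, where $1/p+1/p'=1$, we also allow $X:=\Lp^p$.} In both cases $\norm{\cdot}_X\leq\norm\cdot_E$, and Minkowski's or Young's inequality gives
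\begin{equation}\label{eq:W}
\norm{(\mW\mv)(t)}_E\leq C\int\norm{\mv(t-s)}_X\nu(ds).
\end{equation}
A \emph{history} is a Borel function $h$ on $\R^d\times(-\infty,0]$ with $\norm h:=\sup_{t\leq0}\norm{h(t)}_X<\infty$. It determines a unique solution $\mv$ of \eqref{eq:frame}, in Duhamel form, with $\mv=\tv+h$ for $t\leq0$ (lemma~\ref{lem:wp}). Without delays only $h(0)$ matters. We write $\nabla$ for the gradient in $(\xi,t)$, and we complexify spaces in linear arguments.

\begin{hypothesis}\label{hyp:S}
$S\in C^2(\R)$, and $S,S',S''$ are bounded.
\end{hypothesis}
\begin{hypothesis}\label{hyp:W}
$W_{ij}\in\Lp^1(\R^d)$ and $\int s\,\nu(ds)<\infty$.
\end{hypothesis}
\begin{hypothesis}\label{hyp:v}
The wave $\tv$ is Lipschitz and $\operatorname{ess\,sup}_t\norm{\nabla\tv(t)}_{\Lp^p}<\infty$.
\end{hypothesis}

\subsection{Stability of waves}

\begin{definition}[Spectral stability]
The wave is \emph{spectrally stable} if the following conditions hold. The functions $q,q_0,q_1$ are bounded and $T$-periodic in $t$, and solutions are taken on $\R^d\times\R$.
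\begin{itemize}
\item[(S1)] $\Delta_\pm(\omega,\lambda)\neq0$ for all $\omega\in\R^d$ and $\Re\lambda\geq0$.
\item[(S2)] Every solution $e^{\lambda t}q$ of \eqref{eq:lin} with $\Re\lambda\geq0$ is a linear combination of the partial derivatives of $\tv$.
\item[(S3)] Equation \eqref{eq:lin} has no solution $tq_1+q_0$ with $q_1\neq0$.
\end{itemize}
It is \emph{spectrally unstable} if, for some $\lambda$ with $\Re\lambda>0$, one of $\Delta_\pm(\cdot,\lambda)$ has a zero or \eqref{eq:lin} has a nonzero solution $e^{\lambda t}q$.
\end{definition}

These conditions do not depend on $p$ and do not require a spectral gap.

\begin{theorem}\label{th:stab}
Assume Hypotheses~\ref{hyp:S}--\ref{hyp:v} and let the wave be spectrally stable. Let $r\geq1$ satisfy $\int s^r\nu(ds)<\infty$, and put $\varpi(t):=(1+t)^{r-1}$. There are $\delta,C>0$ such that, for every history with $\norm h\leq\delta$, there is $\sigma\in\R^{d+1}$ with
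\begin{equation}\label{eq:main}
|\sigma|+\sup_{t\geq0}\varpi(t)\norm{\mv(t)-\tv^\sigma(t)}_X\leq C\norm h,
\qquad
\lim_{t\to\infty}\varpi(t)\norm{\mv(t)-\tv^\sigma(t)}_X=0 .
\end{equation}
If $\nu$ has an exponential moment, the same holds with $\varpi(t):=e^{\alpha t}$ for some $\alpha>0$.
\end{theorem}

\subsection{Necessity of the spectral conditions}

\begin{definition}[Orbital stability]
The wave is \emph{orbitally stable} if for every $\epsilon>0$ there is $\delta>0$ such that $\norm h\leq\delta$ implies
\[
\forall t\geq0,\quad\inf_\sigma\sup_{t\leq s\leq t+T}\norm{\mv(s)-\tv^\sigma(s)}_X\leq\epsilon .
\]
It is \emph{exponentially orbitally stable} if there are $M,\alpha>0$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that $\norm h\leq\delta$ implies, for some $\sigma$,
\[
\forall t\geq0,\quad\norm{\mv(t)-\tv^\sigma(t)}_X\leq\min(\epsilon,Me^{-\alpha t}).
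\]
\end{definition}

Without delays, the first notion is the usual one, by Gronwall's lemma. The second is that of \cite[Definitions 1 and 2]{HV}.

\begin{theorem}\label{th:conv}
Assume Hypotheses~\ref{hyp:S}--\ref{hyp:v}.
\begin{enumerate}
\item A spectrally unstable wave is not orbitally stable.
\item If $\nu$ has an exponential moment, the wave is exponentially orbitally stable if and only if it is spectrally stable.
\end{enumerate}
\end{theorem}

Without delays, let $\mathbf S\in\mathcal L(\Lp^2)$ be the time-$T$ map of \eqref{eq:lin}. For a TW, let $\mA$ be the generator of \eqref{eq:lin} on $\Lp^2$.

\begin{corollary}\label{cor}
Let $d=1$, $\tau_{ij}=0$ and $W_{ij}\in\Lp^1\cap\Lp^2$, and assume Hypotheses~\ref{hyp:S} and~\ref{hyp:v} with $p=2$.
\begin{enumerate}
\item A TW is exponentially orbitally stable in $\Lp^2$ if and only if (S1) holds, $\mA$ has no nonzero eigenvalue in $\{\Re\geq0\}$, and $\dim\ker\mA^2=1$.
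\item A wave with $\partial_\xi\tv,\partial_t\tv$ linearly independent is exponentially orbitally stable in $\Lp^2$ if and only if (S1) holds, $1$ is the only eigenvalue of $\mathbf S$ of modulus at least one, and $\dim\ker(\mathbf S-\id)^2=2$.
\end{enumerate}
\end{corollary}

Kernels in $\mathrm W^{1,1}(\R)$ belong to $\Lp^1\cap\Lp^2$, and they make every wave Lipschitz. Part 1 is thus the corrected form of \cite[Theorem 1]{HV}, together with its converse. Part 2 shows that a wave satisfying the assumptions of \cite[Conjecture 1]{HV} obeys its conclusion exactly when (S1) holds.

\begin{proposition}\label{prop:cex}
For suitable parameters and kernels, the model of \cite{HV} has a traveling front which satisfies all the assumptions of \cite[Theorem 1]{HV}, has $\dim\ker\mA^2=1$, and is not orbitally stable in $\Lp^2$.
\end{proposition}

The step which fails is \cite[Lemma 3]{HV}, where the coupling $\mL a\mW$ is taken to be small near infinity although $a_\pm\neq0$.

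\subsection{Excitatory fronts and optimality}

\begin{proposition}\label{prop:front}
Assume Hypotheses~\ref{hyp:S}--\ref{hyp:v} with $N=d=1$, $S'>0$, $W>0$ and $\tau(y)\leq\tau_0+|y|/c_0$. Then every monotone TW with $|c|<c_0$ and $a_\pm\int W<1$ is spectrally stable.
\end{proposition}

\begin{theorem}\label{th:sharp}
Let $N=d=\ell=1$, $p=\infty$, $\theta=\frac12$, $S(V)=(1+e^{-\beta V})^{-1}$ and $\tau(y)=|y|$. Given $\mu>0$, let $W$ be the probability density proportional to $(1+y^2)^{-(1+\mu)/2}$. For $\beta$ large, there is a strictly decreasing Lipschitz front $\bar v$ with $c=0$ and $a_\pm<1$. Let $v$ be the solution with history $h=\delta\mathbf 1_{\{|x|+t\geq t_0\}}$, where $0<\delta\leq1\leq t_0$.
\begin{enumerate}
\item If $\mu\leq1$, then $\liminf_{t\to\infty}v(x,t)\geq\bar v(-\infty)$ for all $x$. Hence $v$ converges to no translate of $\bar v$.
\item If $\mu>1$, theorem~\ref{th:stab} applies. For small $\delta$, the limit $\bar v^\sigma$ satisfies
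\[
\norm{v(t_0-1)-\bar v^\sigma}_\infty\geq C^{-1}\delta\,t_0^{1-\mu},
\]
with $C$ independent of $\delta$ and $t_0$.
\end{enumerate}
\end{theorem}

In this example $\int s^r\nu(ds)<\infty$ exactly when $r<\mu$. So moments of all orders $r<1$ do not guarantee an asymptotic phase, even for monotone bistable fronts. Taking $\mu$ slightly larger than $r\geq1$ shows that the exponent $r-1$ in the uniform bound \eqref{eq:main} cannot be increased.

\section{Stability of waves}\label{sec:stab}

Hypotheses~\ref{hyp:S}--\ref{hyp:v} are in force in this section and the next.

\subsection{Reformulation as a renewal equation}

Let $(\mG f)(\xi,t):=\int_0^\infty\mL e^{-\mL s}f(\xi+cs,t-s)\,ds$, so that $\tv=\mG S(\tilde V)$. The product $\mW\mG$ is the space-time convolution with the kernel
\[
k_{ij}(\eta,s):=W_{ij}(y)\,\ell_je^{-\ell_j(s-\tau_{ij}(y))}\mathbf 1_{\{s>\tau_{ij}(y)\}},\qquad y=\eta+cs .
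\]
This kernel belongs to $\Lp^1(\R^{d+1})$, and $\norm{k(\cdot,s)}_{\Lp^1}$ is bounded in $s$. For $\Re\lambda\geq0$, put $\hat k(\omega,\lambda):=\iint k\,e^{-\mathrm i\omega\cdot\eta-\lambda s}d\eta\,ds$ and $\lambda':=\lambda-\mathrm ic\cdot\omega$. Then $\hat k(\omega,\lambda)=\widehat W(\omega,\lambda')\mL(\lambda'+\mL)^{-1}$, whence
\begin{equation}\label{eq:symbol}
\det\big(\id-\hat k(\omega,\lambda)a_\pm\big)=\Delta_\pm(\omega,\lambda')/\det(\lambda'+\mL).
\end{equation}

Extend a history to $t>0$ by $h(\xi,t):=e^{-\mL t}h(\xi+ct,0)$. Put $g:=\mW h$ and $\cN(w):=S(\tilde V+w)-S(\tilde V)$. The Duhamel form of \eqref{eq:frame} reads
\[
\mv-\tv=h+\mG[\mathbf 1_{t\geq0}\,\cN(w)],\qquad w=\mW(\mv-\tv).
\]
It is equivalent to the closed equation $w=g+k*[\mathbf 1_{t\geq0}\,\cN(w)]$ on $t\geq0$.

Let $Y$ be the Banach space of measurable functions on $\R^d\times[0,T)$ with finite norm $\norm f:=\operatorname{ess\,sup}_t\norm{f(t)}_E$. Let $Y_\infty\supset Y$ be the same space for $p=\infty$. When convolving or translating their elements, we extend them periodically in $t$. For a function $f$ on $\R^d\times\R$, let $f_n$ be the restriction of $f(\cdot,\cdot+nT)$ to $\R^d\times[0,T)$. Define
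\[
(\mK_mf)(\xi,t):=\int_0^T\!\!\int_{\R^d}k(\xi-\eta,t+mT-s)f(\eta,s)\,d\eta\,ds,\qquad\mB_mf:=\mK_m(af).
\]
With the convention $w_n=0$ for $n<0$, we obtain the renewal equation
\begin{equation}\label{eq:renewal}
w_n=g_n+\sum_{m\geq0}\mK_m\cN(w_{n-m}),\qquad n\geq0 .
\end{equation}
The map $\cN$ is globally Lipschitz on $Y$. Since the norm of $Y$ controls the supremum,
\begin{equation}\label{eq:N}
\norm{\cN(f)-\cN(f')-a(f-f')}\leq C(\norm f+\norm{f'})\norm{f-f'}.
\end{equation}

Below, $\varpi$ is one of the weights of theorem~\ref{th:stab}, with $\alpha\leq\alpha_0$ in the exponential case. It is nondecreasing and submultiplicative. We set $\varpi_n:=\varpi(nT)$.

\begin{lemma}\label{lem:wp}
There is a sequence $\vartheta_n\geq0$ with $\sum\varpi_n\vartheta_n<\infty$ such that
\[
\sum_{m\geq n}\norm{\mK_m}\leq\vartheta_n,\qquad\norm{g_n}\leq\vartheta_n\norm h .
\]
The operator $\id-\mB_0$ is invertible on $Y$ and on $Y_\infty$. Equation \eqref{eq:renewal} has a unique solution, and
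\begin{equation}\label{eq:step}
\norm{w_n}\leq C_0\Big(\norm h+\max_{j<n}\norm{w_j}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The function $\vartheta(t):=\int e^{-\ell(t-s)_+}\nu(ds)$ is nonincreasing, and $\vartheta(t-T)\leq e^{\ell T}\vartheta(t)$. The formula for $k$ gives $\int_t^\infty\norm{k(\cdot,s)}_{\Lp^1}ds\leq C\vartheta(t)$, while $\norm{\mK_m}\leq\int_{|s-mT|<T}\norm{k(\cdot,s)}_{\Lp^1}ds$. By \eqref{eq:W}, $\norm{g(t)}_E\leq C\vartheta(t)\norm h$. We may thus take $\vartheta_n=C\vartheta(nT)$. Summability follows from
\[
\int_0^\infty\varpi(t)e^{-\ell(t-s)_+}dt\leq\int_0^s\varpi(t)\,dt+\varpi(s)\int_0^\infty\varpi(t)e^{-\ell t}dt,
\]
since the right-hand side is at most $C(1+s)^r$, respectively $Ce^{\alpha s}$.

Finally, $\norm{(\mK_0f)(t)}_E\leq C\int_0^t\norm{f(s)}_Eds$. So \eqref{eq:renewal} is a Volterra equation for $w_n$ once the earlier terms are known. Picard iteration and Gronwall's lemma give the remaining claims.
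\end{proof}

The translates of the wave are represented by $\Phi(\sigma):=\tilde V(\cdot+\sigma)-\tilde V$. Let $J\sigma:=\sigma\cdot\nabla\tilde V$, let $\cT$ be the range of $J$, and let $\Sigma:=(\ker J)^\perp\subset\R^{d+1}$.

\begin{lemma}\label{lem:orbit}
We have $\Phi\in C^1(\R^{d+1},Y)$, $d\Phi(0)=J$, and
\begin{equation}\label{eq:Phi}
\Phi(\sigma)=\sum_{m\geq0}\mK_m\cN(\Phi(\sigma)).
\end{equation}
If $\epsilon_n\to0$ and $\Phi(\sigma_n)/\epsilon_n$ converges in $Y$, its limit belongs to $\cT$.
\end{lemma}
\begin{proof}
The identity $\tilde V=k*S(\tilde V)-\theta$ also holds for the translates of $\tilde V$, which gives \eqref{eq:Phi}. We have $\nabla\tilde V=\mW\nabla\tv\in Y$ and $\nabla\tilde V=k*(a\nabla\tilde V)$. Translations act continuously on $k\in\Lp^1$, hence on $\nabla\tilde V\in Y$. Thus $\Phi$ is $C^1$.

In the last claim, $\Phi(\sigma_n)\to0$. The space components of $\sigma_n$ are bounded, since $\tilde V$ is not constant and has constant limits. The time components can be reduced modulo $T$. Along a subsequence, $\sigma_n\to\sigma_*$ with $\Phi(\sigma_*)=0$, and then $\Phi(\sigma_n)=\Phi(\sigma_n-\sigma_*)$. Moreover, $\tilde V$ is invariant under translations by $\ker J$. We may therefore assume that $\sigma_n\in\Sigma$ and $\sigma_n\to0$. Then $|\sigma_n|\leq C\norm{\Phi(\sigma_n)}=O(\epsilon_n)$, so $\Phi(\sigma_n)=J\sigma_n+o(\epsilon_n)$.
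\end{proof}

\subsection{Linear stability of waves}

Let $\mB(z):=\sum_mz^m\mB_m$. By lemma~\ref{lem:wp}, this series and its derivative converge absolutely for $|z|\leq1$.

A solution of \eqref{eq:lin} of one of the forms in (S2), (S3) grows at most linearly as $t\to-\infty$, so it satisfies $\mv=\mG(a\mW\mv)$. The maps $\mv\mapsto w=\mW\mv$ and $w\mapsto\mG(aw)$ are thus inverse bijections between these solutions and the solutions of $w=k*(aw)$ of the same form. The finite mean delay is used here for the form $tq_1+q_0$. The first map sends $\nabla\tv$ to $\nabla\tilde V$. The two forms correspond to $w_n=z^{-n}\psi$ with $z=e^{-\lambda T}$, and to $w_n=n\psi_1+\psi_0$. Hence (S2) and (S3) are equivalent to the following conditions on $Y_\infty$.
\begin{itemize}
\item[(S2$'$)] $\id-\mB(z)$ is injective for $|z|\leq1$, $z\neq1$, and $\ker(\id-\mB(1))=\cT$.
\item[(S3$'$)] If $(\id-\mB(1))\psi_1=0$ and $(\id-\mB(1))\psi_0+\mB'(1)\psi_1=0$, then $\psi_1=0$.
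\end{itemize}

\begin{lemma}\label{lem:fred}
Let $\lambda_0\geq0$.
\begin{enumerate}
\item Assume that $\Delta_\pm$ have no zero with $\Re\lambda\geq\lambda_0$, and let $|z|\leq e^{-\lambda_0T}$. Then $\id-\mB(z)$ is Fredholm of index zero on $Y$. If $\psi\in Y_\infty$ and $(\id-\mB(z))\psi\in Y$, then $\psi\in Y$.
\item Assume that one of $\Delta_\pm$ has a zero with $\Re\lambda=\lambda_0$. Then there are $z$ with $|z|=e^{-\lambda_0T}$ and unit vectors $\psi^j\in Y$, with disjoint supports, such that $(\id-\mB(z))\psi^j\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $z=0$ is covered by lemma~\ref{lem:wp}. For $z=e^{-\lambda T}$, multiplication by $e^{\lambda t}$ conjugates $\id-\mB(z)$ to the operator $\mM f:=f-k_\lambda*(af)$ on periodic functions, where $k_\lambda:=e^{-\lambda s}k$. Define $\mM_\pm$ in the same way, with $a_\pm$ in place of $a$.

\textbf{Proof of 1.} Wiener's lemma states that a measure $\delta_0+f$, $f\in\Lp^1(\R^{d+1})$, whose Fourier transform has no zero has a convolution inverse of the same form. By \eqref{eq:symbol} and Cramer's rule, $\mM_\pm$ are therefore invertible on $Y$ and on $Y_\infty$, with the same inverses.

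Let $\chi_0(\xi)\in[0,1]$ be $1/R$-Lipschitz, equal to $1$ for $|\xi|\leq R$ and to $0$ for $|\xi|\geq2R$. If $d=1$, set $\chi_\pm:=(1-\chi_0)\mathbf 1_{\pm\xi>0}$. If $d\geq2$, set $\chi_+:=1-\chi_0$ and $\chi_-:=0$. On both spaces,
\[
\norm{\chi_\pm\mM-\mM_\pm\chi_\pm}\leq\norm a_\infty\iint|k_\lambda|\min\Big(1,\frac{|\eta|}R\Big)+\norm{k_\lambda}_{\Lp^1}\norm{(a-a_\pm)\chi_\pm}_\infty ,
\]
which tends to $0$ as $R\to\infty$. For $R$ large, $\mQ:=\chi_0+\mM_+^{-1}\chi_++\mM_-^{-1}\chi_-$ thus satisfies
\[
\mQ\mM=\id+\mathbf Z-\mathbf C,\qquad\mathbf Cf:=\chi_0\,k_\lambda*(af),
\]
with $\norm{\mathbf Z}\leq\frac12$ on both spaces. The operator $\mathbf C$ maps the unit ball of $Y_\infty$ to a bounded equicontinuous family supported in $|\xi|\leq2R$. It is therefore compact from $Y_\infty$ to $Y$.

It follows that $\mM$ has closed range and finite dimensional kernel on $Y$. The index of such operators is locally constant \cite[Theorem IV.5.17]{kato}. It vanishes at $z=0$, hence on the whole disk. Finally, if $f\in Y_\infty$ and $\mM f\in Y$, then $f=(\id+\mathbf Z)^{-1}(\mQ\mM f+\mathbf Cf)\in Y$.

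\textbf{Proof of 2.} Say that $\Delta_+$ vanishes. By \eqref{eq:symbol}, $\hat k(\omega,\lambda)a_+\mathbf b=\mathbf b$ for some $\omega$, some $\lambda$ with $\Re\lambda=\lambda_0$, and some vector $\mathbf b\neq0$. Take a smooth $\chi\neq0$ supported in the unit ball, and put $\chi^j:=\chi((\cdot-4^je_1)/j)$ and $f^j:=\chi^je^{\mathrm i\omega\cdot\xi}\mathbf b$. We have
\[
\norm{\chi^j(\cdot-\eta)-\chi^j}_E\leq C\min(1,|\eta|/j)\norm{\chi^j}_E,
\]
and $a-a_+\to0$ uniformly on the support of $\chi^j$. Dominated convergence gives $\norm{\mM f^j}=o(\norm{f^j})$. It remains to normalize $e^{\lambda t}f^j$.
\end{proof}

\begin{remark}
This proof does not use the $\Lp^p$ bound in Hypothesis~\ref{hyp:v}. Applying part 1 to $\nabla\tilde V$ shows that this bound is automatic under (S1).
\end{remark}

We now factor out the translation modes. Let $\mP$ be a bounded real projector of $Y$ onto $\cT$, and put
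\begin{equation}\label{eq:D}
\mD(z):=(\id-\mB(z))(\id-\mP)+\sum_{j\geq0}z^j\sum_{m>j}\mB_m\mP .
\end{equation}
For a power series $\mathbf F(z)=\sum z^n\mathbf F_n$, write $\norm{\mathbf F}_\varpi:=\sum\varpi_n\norm{\mathbf F_n}$. By lemma~\ref{lem:wp}, $\norm\mD_\varpi<\infty$.

\begin{proposition}\label{prop:D}
If the wave is spectrally stable, then $\mD(z)$ is invertible for $|z|\leq1$ and $\norm{\mD^{-1}}_\varpi<\infty$. In the exponential case, this holds for $\alpha$ small enough.
\end{proposition}
\begin{proof}
We have $\mB(1)\mP=\mP$ and $\mB(1)-\mB(z)=(1-z)\sum_jz^j\sum_{m>j}\mB_m$. Hence
\[
\id-\mB(z)=\mD(z)(\id-z\mP).
\]
For $z\neq1$, the left-hand side is invertible by lemma~\ref{lem:fred} and (S2$'$). So is $\id-z\mP$, and therefore $\mD(z)$.

The operator $\mD(1)=\id-\mB(1)+\mB'(1)\mP$ is Fredholm of index zero, since $\mP$ has finite rank. If $\mD(1)\psi=0$, then $\mP\psi=0$ by (S3$'$). Then $\psi\in\cT$ by (S2$'$), so $\psi=\mP\psi=0$. Thus $\mD(1)$ is invertible.

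In the exponential case, $\mD$ is continuous on $|z|\leq e^{\alpha_0T}$, hence invertible on $|z|\leq e^{\alpha T}$ for small $\alpha$. In both cases lemma~\ref{lem:wiener} applies.
\end{proof}

\subsection{Proof of theorem~\ref{th:stab}}

\begin{proof}
The differential of $\mP\Phi:\Sigma\to\cT$ at $0$ is the isomorphism $J|_\Sigma$. By the inverse function theorem, each small real $w\in Y$ can be written
\[
w=\Phi(\sigma)+\zeta,\qquad\sigma\in\Sigma,\quad\mP\zeta=0,\quad|\sigma|+\norm\zeta\leq C\norm w .
\]
Let $\epsilon>0$ be small and suppose that $\norm{w_n}\leq\epsilon$ for $n\leq n_*$. Decompose $w_n=\Phi(\sigma_n)+\zeta_n$, with $\sigma_n=0$ and $\zeta_n=0$ for $n<0$. Our unknown is
\[
x_n:=\zeta_n+J(\sigma_n-\sigma_{n-1}),
\]
whose norm is equivalent to $\norm{\zeta_n}+|\sigma_n-\sigma_{n-1}|$.

Subtract \eqref{eq:Phi}, at the current phase $\sigma_n$, from \eqref{eq:renewal}:
\[
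\zeta_n=g_n+\sum_{m\geq0}\mK_m\big[\cN(\Phi(\sigma_{n-m})+\zeta_{n-m})-\cN(\Phi(\sigma_n))\big].
\]
By \eqref{eq:N} and the continuity of $d\Phi$, the bracket equals $a[\zeta_{n-m}-J(\sigma_n-\sigma_{n-m})]$ up to an error of norm at most $o(1)\sum_{j=0}^m\norm{x_{n-j}}$. Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $m,n,n_*$. Since $\zeta_n=(\id-\mP)x_n$ and $J(\sigma_n-\sigma_{n-m})=\sum_{0\leq j<m}\mP x_{n-j}$, definition \eqref{eq:D} gives, for $n\leq n_*$,
\[
\sum_{j\geq0}\mD_jx_{n-j}=g_n+e_n,\qquad\norm{e_n}\leq o(1)\sum_{j\geq0}\vartheta_j\norm{x_{n-j}} .
\]
We convolve with the coefficients of $\mD^{-1}$. Proposition~\ref{prop:D}, lemma~\ref{lem:wp} and the submultiplicativity of $\varpi$ yield
\[
\sum_{n=0}^{n_*}\varpi_n\norm{x_n}\leq C\norm h+o(1)\sum_{n=0}^{n_*}\varpi_n\norm{x_n}.
\]
Fix $\epsilon$ so that the last term can be absorbed. Then
\begin{equation}\label{eq:sum}
\sum_{n=0}^{n_*}\varpi_n\norm{x_n}\leq C\norm h .
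\end{equation}
Summing the increments of the phase, we get $\norm{w_n}\leq C_1\norm h$ for $n\leq n_*$, with $C_1$ independent of $n_*$. Let $\delta:=\epsilon/(C_0(1+C_1))$ and $\norm h\leq\delta$. By \eqref{eq:step}, $\norm{w_0}\leq\epsilon$, and the bound up to $n_*$ implies $\norm{w_{n_*+1}}\leq\epsilon$. By induction, \eqref{eq:sum} holds for all $n_*$.

Consequently $\sigma_n$ converges to some $\sigma$ with $|\sigma|\leq C\norm h$, and
\[
\varpi_n\norm{w_n-\Phi(\sigma)}\leq C\sum_{j\geq n}\varpi_j\norm{x_j}.
\]
The right-hand side is at most $C\norm h$ and tends to zero. Finally, Duhamel's formula for $\mv-\tv^\sigma$ gives
\[
\norm{\mv(t)-\tv^\sigma(t)}_X\leq Ce^{-\ell t}\norm h+C\int_0^te^{-\ell(t-s)}\norm{w(s)-\Phi(\sigma)(s)}_E\,ds .
\]
Since $\varpi(t)\leq\varpi(t-s)\varpi(s)$ and $\varpi(t)e^{-\ell t}$ decays exponentially, \eqref{eq:main} follows.
\end{proof}

\section{Necessity of the spectral conditions}\label{sec:conv}

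\subsection{Comparison with the linearized equation}

Let $\mR_n$ be the Taylor coefficients of $(\id-\mB(z))^{-1}$ at $z=0$. The \emph{linear response} to a history $h$ is $y_n:=\sum_{j=0}^n\mR_{n-j}g_j$. It solves \eqref{eq:renewal} with $\cN(w)$ replaced by $aw$. We first check that approximate solutions of this linear equation come from actual histories.

\begin{lemma}\label{lem:hist}
Let $(f_n)_{n\in\mathbb Z}$ be a sequence in $Y$ which is bounded for $n<0$. There is a history with $\norm h\leq C\sup_{n<0}\norm{f_n}$ whose linear response is
\[
y_n=f_n-\sum_{j=0}^n\mR_{n-j}\rho_j,\qquad\rho_j:=f_j-\sum_{m\geq0}\mB_mf_{j-m}.
\]
\end{lemma}
\begin{proof}
Let $f$ be the function with pieces $f_n$, and put $h:=\mG(\mathbf 1_{t<0}\,af)$. For $t>0$ this formula agrees with the extension of $h$ used above. Hence $g_n=\sum_{m>n}\mB_mf_{n-m}$. So $(f_n)_{n\geq0}$ solves the linear renewal equation with forcing $g_n+\rho_n$.
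\end{proof}

\begin{lemma}\label{lem:approx}
Let $b>0$ and $A\geq1$ satisfy $\norm{\mR_j}\leq Ae^{3bj/2}$ for all $j$. There are $\epsilon_1,C_2>0$, independent of $n$ and $\epsilon$, with the following property. If $h$ is real, $\norm h\leq A\epsilon$, $\epsilon e^{bn}\leq\epsilon_1$, and $\norm{y_j}\leq A\epsilon e^{bj}$ for $j\leq n$, then
\[
\norm{w_j-y_j}\leq C_2\epsilon^2e^{2bj}\qquad\text{for }j\leq n.
\]
\end{lemma}
\begin{proof}
The sequence $w-y$ is the convolution of $(\mR_j)$, $(\mK_j)$ and $(\cN(w_j)-aw_j)$. Suppose that $\norm{w_i}\leq2A\epsilon e^{bi}$ for $i<j$. Then $\norm{w_j}\leq3AC_0\epsilon e^{bj}$ by \eqref{eq:step}, and \eqref{eq:N} gives
\[
\norm{w_j-y_j}\leq C\sum_{i=0}^je^{3b(j-i)/2}\epsilon^2e^{2bi}\leq C_2\epsilon^2e^{2bj}.
\]
If $C_2\epsilon_1\leq A$, this implies $\norm{w_j}\leq2A\epsilon e^{bj}$ and closes the induction.
\end{proof}

\subsection{Proof of theorem~\ref{th:conv}}

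\begin{proof}
\textbf{Proof of 1.} For a spectrally unstable wave, $\id-\mB(z)$ fails to be invertible on $Y$ for some $|z|<1$. If one of $\Delta_\pm$ vanishes in $\{\Re\lambda>0\}$, this is part 2 of lemma~\ref{lem:fred}. Otherwise, part 1 shows that the unstable mode belongs to $Y$. We prove that any such failure of invertibility rules out orbital stability.

Choose such a $z$ of smallest modulus $e^{-b}\in(0,1)$. Cauchy's estimates give $\norm{\mR_j}\leq Ae^{3bj/2}$. As $\id-\mB(z)$ is a non-invertible limit of invertible operators, there are unit vectors $\psi$ with $(\id-\mB(z))\psi$ arbitrarily small. Given $n\geq1$, apply lemma~\ref{lem:hist} to $f_j=z^{-j}\psi$, with $\psi$ chosen depending on $n$, and take the real or the imaginary part. We obtain a real history, bounded independently of $n$, with
\[
\norm{y_j}\leq2e^{bj}\quad(j\leq n),\qquad\norm{y_n-y_{n-1}}\geq\tfrac14|1-z|e^{bn}.
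\]
Multiply this history by $\epsilon_0e^{-bn}$, where $\epsilon_0$ is small and independent of $n$. Lemma~\ref{lem:approx} gives
\[
\norm{w_n-w_{n-1}}\geq\tfrac14|1-z|\epsilon_0-2C_2\epsilon_0^2>0,
\]
although the histories tend to zero as $n\to\infty$.

On the other hand, all translates of the wave are $T$-periodic. Orbital stability would thus imply $\sup_{t\geq0}\norm{\mv(t+T)-\mv(t)}_X\to0$ as $\norm h\to0$. For $t\leq0$, the same difference is $O(\norm h)$ by \eqref{eq:step}. Then \eqref{eq:W} would give $\sup_{n\geq1}\norm{w_n-w_{n-1}}\to0$, a contradiction.

\textbf{Proof of 2.} Sufficiency is theorem~\ref{th:stab}. Assume that the wave is exponentially orbitally stable. By the first part, $\id-\mB(z)$ is invertible for $|z|<1$, so $\norm{\mR_j}$ grows more slowly than any exponential. We claim that there are $C,\gamma>0$ such that every linear response satisfies
\begin{equation}\label{eq:linconv}
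\norm{y_n-y_\infty}\leq Ce^{-\gamma n}\norm h\qquad\text{for some }y_\infty\in\cT .
\end{equation}

For small histories, $\norm{\mv(t)-\tv^\sigma(t)}_X\leq Me^{-\alpha t}$ for $t\geq0$. This bounds $\tv-\tv^\sigma$ on one period, hence bounds $\mv-\tv^\sigma$ for $t\leq0$, uniformly in the history. By \eqref{eq:W} and the exponential moment, $\norm{w_n-\Phi(\sigma)}\leq Ce^{-4\gamma n}$ for some $\gamma>0$.

Now let $h$ be real with $\norm h\leq1$ and linear response $y$. Put $\epsilon_n:=e^{-2\gamma n}$, and let $\sigma_n$ be the phase associated with the history $\epsilon_nh$. For $n$ large, independently of $h$, lemma~\ref{lem:approx} applies with $b=\gamma/2$ up to the index $n+1$. It gives
\[
\norm{y_j-\Phi(\sigma_n)/\epsilon_n}\leq Ce^{-\gamma n},\qquad j=n,\,n+1 .
\]
So $y_n$ converges at the rate $e^{-\gamma n}$, and its limit lies in $\cT$ by lemma~\ref{lem:orbit}. By linearity, \eqref{eq:linconv} holds for all histories, real or complex.

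Suppose that (S1) fails. Take $z$ and $\psi^j$ from lemma~\ref{lem:fred}; necessarily $|z|=1$. Lemma~\ref{lem:hist} gives uniformly bounded histories whose responses satisfy $y^j_n-z^{-n}\psi^j\to0$ as $j\to\infty$, for each $n$. Fixing $n$ large in \eqref{eq:linconv}, we find that $\psi^j$ lies within $\frac13$ of $\cT$ for all large $j$. This is impossible, because $\cT$ is finite dimensional and the unit vectors $\psi^j$ are at mutual distance at least $1$.

Thus (S1) holds. By lemma~\ref{lem:fred}, the vectors appearing in (S2$'$) and (S3$'$) belong to $Y$. If $(\id-\mB(z))\psi=0$ with $\psi\neq0$ and $0<|z|\leq1$, then $z^{-n}\psi$ is a linear response by lemma~\ref{lem:hist}. So \eqref{eq:linconv} forces $z=1$ and $\psi\in\cT$, which is (S2$'$).

Finally, let $\psi_0,\psi_1$ be as in (S3$'$). Apply lemma~\ref{lem:hist} to $f_j:=(j\psi_1+\psi_0)\mathbf 1_{j\geq-n}$. The history has norm $O(n)$. For $j\geq0$, we have $\norm{\rho_j}\leq C\sum_{m>n}m\norm{\mB_m}$, which is exponentially small in $n$. Hence $y_{n+1}-y_n=\psi_1+o(1)$ as $n\to\infty$. By \eqref{eq:linconv}, this difference is also $O(ne^{-\gamma n})$. Therefore $\psi_1=0$.
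\end{proof}

\subsection{Proof of corollary~\ref{cor}}

\begin{proof}
We apply theorem~\ref{th:conv} with $X=\Lp^2$. It remains to rewrite (S2) and (S3) when (S1) holds. The solutions in these conditions are the same whether $q,q_0,q_1$ are bounded with values in $\Lp^\infty$ or in $\Lp^2$. One inclusion follows from lemma~\ref{lem:fred}. The other follows from $\mv=\mG(a\mW\mv)$, as $\mW$ maps $\Lp^2$ into $\Lp^\infty$.

Evaluation at $t=0$ identifies the $\Lp^2$ solutions $e^{\lambda t}q$ with $\ker(\mathbf S-e^{\lambda T})$, and the solutions $tq_1+q_0$ with $\ker(\mathbf S-\id)^2$. This proves part 2.

For a TW, eigenvectors of $\mA$ and Jordan chains at $0$ give solutions of the two forms. Conversely, if $e^{\lambda t}q$ is a solution, the $m$-th Fourier coefficient of $q$ in time lies in $\ker(\mA-\lambda-2\pi\mathrm im/T)$. If $tq_1+q_0$ is a solution with $q_1\in\ker\mA$, the time average $\bar q_0$ satisfies $\mA\bar q_0=q_1$. This proves part 1.
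\end{proof}

\section{Applications and examples}\label{sec:ex}

\subsection{Proof of proposition~\ref{prop:front}}

\begin{proof}
We use a Perron--Frobenius argument. Since $|\hat k|\leq\iint k=\int W$, (S1) follows from \eqref{eq:symbol}. We have $k\geq0$, and $k(\eta,s)>0$ whenever $(c_0-|c|)s>c_0\tau_0+|\eta|$. So $k*f>0$ everywhere if $f\geq0$ is bounded, continuous, periodic and nonzero. In particular $\phi:=|\partial_\xi\tilde V|=k*(a\phi)$ is continuous and positive.

We claim that a real, bounded, continuous and periodic $f$ with $f\leq k*(af)$ is a multiple of $\phi$. Choose $R$ and $\kappa<1$ with $a\int W\leq\kappa$ for $|\xi|>R$. Let $M:=\max_{|\xi|\leq R}f/\phi$ and $F:=M\phi-f$. Then $F\geq k*(aF)$. On $|\xi|\leq R$, the function $F$ is nonnegative and has a zero. If $m:=\inf aF$ were negative, we would get $aF\geq\kappa m$ everywhere, which is absurd. So $F\geq0$, and its zero forces $F=0$.

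Let $w=e^{\lambda t}q\neq0$ solve $w=k*(aw)$, with $\Re\lambda\geq0$. Then $q$ is continuous and $|q|\leq|k_\lambda|*(a|q|)\leq k*(a|q|)$. By the claim, $|q|$ is a multiple of $\phi$ and both inequalities are equalities. Hence $\Re\lambda=0$, and $w(\xi,t)$ has the same argument as $w(\xi',t')$ for almost all $(\xi',t')$ with $k(\xi-\xi',t-t')>0$. Any two points $(\xi,t)$ share an open set of such points. So $w$ has constant argument and is a multiple of $\phi$, which proves (S2).

If (S3) failed, we could normalize the solution as $w=t\phi+q_0$, by (S2). Then $q_0=k*(aq_0)-(sk)*(a\phi)$. Thus $\Re q_0$ would be continuous with $\Re q_0<k*(a\Re q_0)$, contradicting the claim.
\end{proof}

\subsection{Proof of theorem~\ref{th:sharp}}

\begin{proof}
\textbf{The front.} Put $\varphi(V):=\frac12\tanh(\beta V/2)$. A standing front $\bar v=\frac12-U$ corresponds to a fixed point of $U\mapsto\varphi(W*U)$. This map preserves odd nondecreasing functions. Among odd functions it preserves the order on $x>0$, because $W(x-y)\geq W(x+y)$ for $x,y>0$. The function $U_*:=\frac14\operatorname{sgn}(x)\mathbf 1_{|x|\geq1}$ satisfies $W*U_*\geq\frac14\int_0^2W$ for $x\geq1$. Hence $\varphi(W*U_*)\geq U_*$ on $x>0$ when $\beta$ is large.

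The iterates of $\frac12\operatorname{sgn}$ therefore decrease on $x>0$ to a fixed point $U\geq U_*$. Its limit at $+\infty$ is a positive fixed point of $\varphi$, where $\varphi'<1$ by strict concavity. As $W\in\mathrm W^{1,1}$, the derivative $\bar v'$ is bounded and continuous, and $\bar v'=a\,W*\bar v'<0$.

\textbf{A subsolution.} In the spirit of \cite{FM}, we compare $v$ with a shifted front. Let $\Theta(t):=\int_{|y|>t}W$, which is comparable to $(1+t)^{-\mu}$. For a small $\epsilon>0$, put
\[
\gamma(t):=\epsilon\delta\int_{t_0}^{\max(t,t_0)}\Theta(s)\,ds,\qquad
\underline v(x,t):=\bar v(x-\gamma(t))+h(x,t)\mathbf 1_{t<0}.
\]
This is a subsolution for $0\leq t<t_0$, since $h\geq0$. Let $t\geq t_0$. If $|y|>t$ and $xy\leq0$, then $h(x-y,t-|y|)=\delta$. So the history contributes at least $\frac\delta2\Theta(t)$ to $\mW\underline v$. The loss of input due to the lag in the position of the front is
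\begin{align*}
\int W(y)\big[\bar v(x-y-\gamma(t))&-\bar v(x-y-\gamma(t-|y|))\big]dy\\
&=\int_0^t\dot\gamma(s)\int_{|y|>t-s}W(y)\,|\bar v'(x-y-\gamma(s))|\,dy\,ds\\
&\leq\epsilon\delta\norm{\bar v'}_{\Lp^1}\int_0^t\Theta(s)W(t-s)\,ds\leq C\epsilon\delta\,\Theta(t).
\end{align*}
The last integral was bounded by $\Theta(t/2)+tW(t/2)$, by splitting it at $t/2$. With $m:=\min_{[-2,2]}S'>0$ and $\epsilon$ small, independently of $\delta$ and $t_0$, we obtain
\[
-\underline v+S\big(\mW\underline v-\tfrac12\big)\geq m\big(\tfrac12-C\epsilon\big)\delta\,\Theta(t)\geq\epsilon\delta\norm{\bar v'}_\infty\Theta(t)\geq\partial_t\underline v .
\]
Since $W\geq0$ and $S$ is increasing, Gronwall's lemma applied to $(\underline v-v)_+$ gives $v(x,t)\geq\bar v(x-\gamma(t))$ for $t\geq0$.

\textbf{Conclusion.} If $\mu\leq1$, then $\gamma(t)\to\infty$, which proves part 1. If $\mu>1$, proposition~\ref{prop:front} and theorem~\ref{th:stab} apply. The limit satisfies $\bar v^\sigma\geq\bar v(\cdot-\gamma(\infty))$, and $\gamma(\infty)$ is comparable to $\delta t_0^{1-\mu}$.

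If the cone $\{|x|+t<t_0\}$ contains $(x,t)$, it contains all the points $(x-y,s-|y|)$ with $s\leq t$. The history vanishes in this cone, so $v=\bar v$ there, by Picard iteration. In particular $v(x,t_0-1)=\bar v(x)$ for $|x|<1$. Therefore
\[
\norm{v(t_0-1)-\bar v^\sigma}_\infty\geq\bar v(-\gamma(\infty))-\bar v(0)\geq C^{-1}\delta\,t_0^{1-\mu}.\qedhere
\]
\end{proof}

\subsection{Proof of proposition~\ref{prop:cex}}

\begin{proof}
For simplicity we decouple the two populations, as the assumptions of \cite{HV} allow. Take $\mL=\id$, $S(V)=(1+e^{-50V})^{-1}$, and
\[
a_{ee}=a_{ii}=1,\quad a_{ei}=a_{ie}=0,\quad\theta_e=0.12,\quad\theta_i=-\tfrac12 .
\]
Let $K_e$ be the standard Gaussian density and $K_i:=\frac12[K_e(\cdot-\pi)+K_e(\cdot+\pi)]$.

The function $F(U):=S(U-\theta_e)-U$ has signs $+,-,+,-$ at $0$, $0.05$, $0.12$, $1$, and $F'$ has at most two zeros. So $F$ has exactly three zeros $u_1<u_2<u_3$, all simple. Also $\int_{u_1}^{u_3}F>0$, because $F\geq-0.12$ on $[0,0.12]$, $F\geq0.2$ on $[0.12,0.3]$ and $F\geq0$ on $[0.3,u_3]$. For such a bistable nonlinearity, Ermentrout and McLeod \cite{EM} proved that $\partial_tU=-U+K_e*S(U-\theta_e)$ has a monotone $C^1$ front $\bar U$ joining $u_1$ and $u_3$, whose speed vanishes only if $\int_{u_1}^{u_3}F=0$. After a reflection, $c>0$. Then $\bar u:=\mG S(\bar U-\theta_e)$ is a monotone Lipschitz front of the excitatory equation, and $\bar u'\in\Lp^1\cap\Lp^\infty$.

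The only constant solution of the inhibitory equation is $\frac12$. Hence $(\bar u,\frac12)$ is a TW which joins the two stable equilibria of the space clamped model, and $\mA=\mathrm{diag}(\mA_e,\mA_i)$.

By proposition~\ref{prop:front} and corollary~\ref{cor}, the scalar front is exponentially orbitally stable in $\Lp^2$ and $\ker\mA_e^2=\mathrm{span}\{\bar u'\}$. Applying \eqref{eq:linconv} to an eigenfunction shows that the nonzero eigenvalues of $\mA_e$ satisfy $\Re\lambda\leq-\gamma/T$. The operator $\mA_i$ is the Fourier multiplier with symbol
\[
\mathrm ic\omega-1-\tfrac{25}2e^{-\omega^2/2}\cos(\pi\omega).
\]
This symbol is injective, so $\mA_i$ has no eigenvalue in $\Lp^2$. The reference profile in \cite[Hypothesis 2]{HV} can be any $\hat\mfu\in\mathrm H^2$ with $\langle\partial\hat u_1,\bar u'\rangle\neq0$. All the assumptions of \cite[Theorem 1]{HV} thus hold. However, the real part of the symbol at $\omega=1$ is $\frac{25}2e^{-1/2}-1>0$. The wave is spectrally unstable, and theorem~\ref{th:conv} applies with $X=\Lp^2$.
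\end{proof}

\section{Discussion}\label{sec:disc}

When the mean delay is finite, stability of a wave follows from the dispersion relations of its rest states and from its Floquet modes. The tail of the delays then governs the rate of convergence. For numerical work, this means that an eigenvalue computation should be completed by a check of (S1), which only involves $N\times N$ determinants, and by a check of the algebraic multiplicity of the translation modes. We did not carry out these checks for the pulses computed in \cite{HV}.

Several cases remain open. Our firing rates are smooth, so the Heaviside case is not covered. For $d\geq2$ we treat localized waves whose neutral modes come from translations, which is the natural setting for circular bumps and breathers. Planar waves and additional modes due to rotations are excluded. Finally, in the presence of delays we have not described the dynamics at the points where (S2) or (S3) first fails, such as Hopf and Fold bifurcations.

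\appendix
\section{Functional analysis}

The following lemma is a weighted, one-sided form of the theorem of Bochner and Phillips \cite{BP}. The proof adapts Newman's argument for Wiener's lemma \cite{newman}.

\begin{lemma}\label{lem:wiener}
Let $\rho:=\lim\varpi_n^{1/n}$, that is $\rho=1$ or $\rho=e^{\alpha T}$. If $\norm\mD_\varpi<\infty$ and $\mD(z)$ is invertible for $|z|\leq\rho$, then $\norm{\mD^{-1}}_\varpi<\infty$.
\end{lemma}
\begin{proof}
Let $M:=\max_{|z|\leq\rho}\norm{\mD(z)^{-1}}$. Write $\mD=\mQ-\mathbf F$, where $\mQ$ is a polynomial and $\norm{\mathbf F}_\varpi\leq1/(4M)$. Since $\varpi_n\geq\rho^n$, we have $\norm{\mQ(z)^{-1}}\leq4M/3$ for $|z|\leq\rho$. Hence $\norm{\mQ(z)^{-1}}\leq2M$ on a closed disk of radius $\rho'>\rho$. By Cauchy's estimates, a function $\mathbf H$ holomorphic near this disk satisfies $\norm{\mathbf H}_\varpi\leq C\max_{|z|\leq\rho'}\norm{\mathbf H(z)}$. Apply this to each product in
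\[
(\mQ^{-1}\mathbf F)^j\mQ^{-1}=\sum_{n_1,\dots,n_j}z^{n_1+\dots+n_j}\,\mQ^{-1}\mathbf F_{n_1}\mQ^{-1}\cdots\mathbf F_{n_j}\mQ^{-1},
\]
and use the submultiplicativity of $\varpi$ for the power of $z$. We get
\[
\norm{(\mQ^{-1}\mathbf F)^j\mQ^{-1}}_\varpi\leq C(2M)^{j+1}\norm{\mathbf F}_\varpi^j\leq2MC\,2^{-j}.
\]
The Neumann series $\mD^{-1}=\sum_j(\mQ^{-1}\mathbf F)^j\mQ^{-1}$ thus converges in the norm $\norm\cdot_\varpi$.
\end{proof}

\end{document}
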